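\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}

\allowdisplaybreaks

\begin{document}

\title[Pair correlations of infinite sequences on the sphere]{Nested spherical ensembles and the pair correlations of infinite sequences on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which pair correlation functions of determinantal point processes on the sphere can be produced by the initial segments of one infinite sequence. We show that there is a random sequence on $\Sph^2$ whose first $N$ points form the spherical ensemble for every $N$. For any sequence on $\Sph^d$ that has a pair correlation function, we prove that the hyperuniformity exponent, measured by Gaussian averages, is at most $d$. This exponent is attained in every dimension, and on $\Sph^2$ by the spherical ensemble. Finally, the pair correlation function of a sequence can agree with that of jittered sampling at all sufficiently large distances if and only if $d\geq2$.
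\end{abstract}

\maketitle

\section{Introduction}

Let $\{\x_i\}_{i=1}^\infty$ be a sequence on the unit sphere $\Sph^d$, $d\geq1$, and let $\vartheta$ be the geodesic distance. Put
$$G_{s,N}=\frac1N\#\left\{(i,j):1\leq i\neq j\leq N,\ \vartheta(\x_i,\x_j)\leq sN^{-1/d}\right\}.$$
If $G_{s,N}$ tends to a finite limit $F(s)$ as $N\to\infty$ for every $s>0$, we call $F$ the \textit{pair correlation function} of the sequence. An i.i.d.\ uniform sequence almost surely has the Poissonian pair correlation function
$$F_0(s)=\frac{\omega_{d-1}}{\omega_d}\cdot\frac{s^d}{d},$$
where $\omega_d$ is the surface area of $\Sph^d$ (see \cite{Marklof} for this notion on manifolds).

Manskova \cite{Manskova} studied $\lim_N\E[G_{s,N}]$ for three determinantal point processes: the spherical ensemble, the harmonic ensemble, and jittered sampling. For the spherical ensemble on $\Sph^2$ the limit, which goes back to \cite{AZ}, is
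\begin{equation}\label{eq:sph}
F(s)=\frac{s^2}{4}-1+e^{-s^2/4}.
\end{equation}
For jittered sampling from equal-area partitions with cells of diameter $O(N^{-1/d})$, it is
\begin{equation}\label{eq:jit}
F(s)=F_0(s)-1\quad\text{for all sufficiently large } s.
\end{equation}
These models draw a new configuration for each $N$, whereas a sequence has to keep all its earlier points. We therefore ask: \textit{which of these pair correlation laws belong to an infinite sequence?}

For the spherical ensemble, the whole process can be generated one point at a time. There is a random sequence on $\Sph^2$ whose first $N$ points have exactly the law of the spherical ensemble for every $N$, and almost surely its pair correlation function is (\ref{eq:sph}) (Proposition \ref{prop:sph}). The analogous coupling of harmonic ensembles (Proposition \ref{prop:harm}) follows from the domination theorem of Lyons \cite{Lyons} and Goldman \cite{Goldman}, since the underlying function spaces are nested. The spaces of the spherical ensembles are not nested. We replace inclusion by a weaker relation, to which an induction of Feder and Mihail \cite{FM} still applies.

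There is also an obstruction. Consider the Gaussian average of the deviation of $F$ from the jittered law,
\begin{equation}\label{eq:V}
V_F(R)=\int_0^\infty\big(F(s)-F_0(s)+1\big)\frac{2s}{R^2}e^{-s^2/R^2}\dd s.
\end{equation}
This is a smoothed number variance per point. In the language of hyperuniformity \cite{TS,BGKZ}, a structure factor of order $|k|^\alpha$ at the origin gives $V_F(R)\asymp R^{-\alpha}$. We prove that the pair correlation function of a sequence always satisfies $V_F(R)\geq c_dR^{-d}$ for $R\geq1$ (Proposition \ref{prop:lower}), and that this order is attained for every $d$ (Proposition \ref{prop:sharp}). The spherical ensemble thus has the largest exponent available to a sequence on $\Sph^2$. The pair correlation function of the zeros of random elliptic polynomials belongs to no sequence.

The jittered law (\ref{eq:jit}) forces $V_F(R)=O(R^{-2})$, so $d=2$ is the critical dimension for it. We show that some sequence satisfies (\ref{eq:jit}) if and only if $d\geq2$ (Proposition \ref{prop:jit}). This statement concerns large $s$ only; we do not prescribe $F$ for small $s$.

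The realisability of pair correlations by stationary point processes has been studied extensively (see e.g.\ \cite{KLS}). That sequences are less uniform than finite sets has been known since Roth \cite{Roth}. We are not aware of earlier work on the question above.

\section{Preliminaries and Notation}

We write $\sigma$ for the normalised surface measure on $\Sph^d$, and $\|X\|_p$ for the $L^p$ norm of a random variable. The Fourier transform is $\hat f(k)=\int f(x)e^{-ik\cdot x}\dd x$. For a function $f$ on $\R^d$ and $v>0$ we set $f_v(x)=vf(v^{1/d}x)$, so that $\widehat{f_v}(k)=\hat f(v^{-1/d}k)$.

A smooth function is \textit{flat} at a point if it vanishes there with all its derivatives. It is a \textit{symbol} if $|\partial^\alpha f(x)|\leq C_\alpha(1+|x|)^{-|\alpha|}$ for all $\alpha$. Recall that the Fourier transform of a symbol is smooth away from the origin and decays rapidly at infinity, together with its derivatives.

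For a sequence, it is enough to check convergence along a sparse set of indices.

\begin{lemma}\label{lem:sub}
Let $F$ be continuous, let $N_j\uparrow\infty$ with $N_{j+1}/N_j\to1$, and let $t_j/N_j\to1$. Suppose that, for every rational $s>0$, the number $P_j(s)$ of ordered pairs among $\x_1,\dots,\x_{N_j}$ at distance at most $st_j^{-1/d}$ satisfies $P_j(s)/t_j\to F(s)$. Then $F$ is the pair correlation function of the sequence.
\end{lemma}

\begin{proof}
Take rational $s'<s<s''$. For large $j$ and $N_j\leq N\leq N_{j+1}$ we have $P_j(s')\leq NG_{s,N}\leq P_{j+1}(s'')$. Let $N\to\infty$ and then $s',s''\to s$.
\end{proof}

\section{Determinantal point processes}

We refer to \cite{HKPV,Lyons} for background. Let $E$ be a finite set and let $H\subset\ell^2(E)$ have a basis $f_1,\dots,f_N$. The associated determinantal measure $\PP^H$ gives each $N$-element set $A\subset E$ a probability proportional to $|\det[f_i(e)]_{i\leq N,\,e\in A}|^2$. Its one-point probabilities are the diagonal entries of the orthogonal projection onto $H$, that is,
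\begin{equation}\label{eq:one}
\PP^H(e\in A)=\max\{|f(e)|^2:f\in H,\ \|f\|\leq1\}.
\end{equation}
Conditioned on $e\in A$ or on $e\notin A$, when these events have positive probability, the set $A\setminus\{e\}$ is determinantal on $E\setminus\{e\}$ with space
\begin{equation}\label{eq:cond}
\{f|_{E\setminus\{e\}}:f\in H,\ f(e)=0\}\quad\text{or}\quad\{f|_{E\setminus\{e\}}:f\in H\},
\end{equation}
respectively. For the first case, choose a basis in which only $f_1$ is non-zero at $e$. The second is immediate.

For subspaces $H,H'\subset\ell^2(E)$, write $H\prec H'$ if for every $e\in E$ there is a function $g_e\colon E\to\mathbb{C}$ with
$$g_e(e)=1,\qquad |g_e|\leq1,\qquad g_eH\subset H'.$$
The case $g_e\equiv1$ of the next lemma is Lyons' theorem. The proof follows the scheme of Feder and Mihail \cite{FM}.

\begin{lemma}\label{lem:dom}
If $H\prec H'$, then there is a coupling of $A\sim\PP^H$ and $A'\sim\PP^{H'}$ with $A\subset A'$.
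\end{lemma}

\begin{proof}
By Strassen's theorem \cite{Strassen}, it suffices to show that $\PP^H(\mathcal U)\leq\PP^{H'}(\mathcal U)$ for every family $\mathcal U$ of subsets of $E$ that is closed under taking supersets. We use induction on $|E|$.

Let $p_e$ and $p_e'$ be the one-point probabilities. Multiplication by $g_e$ maps $H$ into $H'$, preserves the value at $e$, and does not increase the norm. Hence $p_e\leq p'_e$ by (\ref{eq:one}). If all $p_e$ are $0$ or $1$, then $A$ is deterministic and almost surely contained in $A'$, and we are done.

Otherwise, for $0<p_e<1$ let $a_e=\PP^H(\mathcal U\mid e\in A)$ and $b_e=\PP^H(\mathcal U\mid e\notin A)$. Since $|A|$ is constant,
$$0=\operatorname{Cov}(\mathbf 1_{\mathcal U}(A),|A|)=\sum_{e:\,0<p_e<1}p_e(1-p_e)(a_e-b_e).$$
So we can fix $e$ with $0<p_e<1$ and $a_e\geq b_e$. Define $a_e'$ and $b_e'$ in the same way for $H'$. Both operations in (\ref{eq:cond}) preserve the relation $\prec$, as we see by restricting the multipliers. By induction, $a_e\leq a_e'$, and also $b_e\leq b'_e$ if $p'_e<1$. Therefore
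$$\PP^H(\mathcal U)=p_ea_e+(1-p_e)b_e\leq p'_ea_e+(1-p'_e)b_e\leq p'_ea'_e+(1-p'_e)b'_e=\PP^{H'}(\mathcal U),$$
where the terms with the factor $1-p_e'$ are omitted if $p'_e=1$.
\end{proof}

We also need a variance bound.

\begin{lemma}\label{lem:var}
For a determinantal process on $(\Sph^d,\sigma)$ given by an orthogonal projection kernel with $K(\x,\x)\equiv N$, we have $\operatorname{Var}G_{s,N}\leq C_{d,s}/N$.
\end{lemma}

\begin{proof}
Let $a=O(1/N)$ be the measure of a cap of radius $sN^{-1/d}$. By the inequalities of Hadamard and Fischer, the correlation functions satisfy $\rho_k\leq N^k$ and $\rho_4(\x_1,\dots,\x_4)\leq\rho_2(\x_1,\x_2)\rho_2(\x_3,\x_4)$. We sort pairs of pairs by the number of points they share. Disjoint pairs contribute at most $(\E[NG_{s,N}])^2$ to the second moment, so $\operatorname{Var}(NG_{s,N})\leq2N^2a+4N^3a^2=O(N)$.
\end{proof}

\section{Spherical ensemble}

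The spherical ensemble of $N$ points \cite{Krishnapur,AZ} has joint density proportional to $\prod_{i<j}\|\x_i-\x_j\|^2$ with respect to $\sigma^N$ on $(\Sph^2)^N$.

\begin{prop}\label{prop:sph}
There is a random sequence $\{\x_i\}_{i=1}^\infty$ on $\Sph^2$ such that $\{\x_1,\dots,\x_N\}$ has the law of the spherical ensemble for every $N\geq1$. Almost surely, its pair correlation function is (\ref{eq:sph}).
\end{prop}

\begin{proof}
Using the Hopf map, lift each $\x\in\Sph^2$ to a unit vector $\zeta(\x)\in\mathbb{C}^2$. Then
$$|\det(\zeta(\x),\zeta(\y))|=\tfrac12\|\x-\y\|.$$
Let $E\subset\Sph^2$ be a finite set with more than $N$ points. Let $H_N\subset\ell^2(E)$ consist of the functions $P(\zeta(\cdot))$, where $P$ is a homogeneous polynomial of degree $N-1$ on $\mathbb{C}^2$. By Vandermonde's formula, $\dim H_N=N$ and $\PP^{H_N}(\{\x_1,\dots,\x_N\})$ is proportional to $\prod_{i<j}\|\x_i-\x_j\|^2$.

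For $e\in E$ put $g_e(\x)=\langle\zeta(\x),\zeta(e)\rangle$. This is a linear form in $\zeta(\x)$, so $g_eH_N\subset H_{N+1}$. Moreover, $g_e(e)=1$ and $|g_e|\leq1$. Thus $H_N\prec H_{N+1}$. Lemma \ref{lem:dom} gives a random tuple $(\x_1,\dots,\x_{N+1})$ whose first $N$ entries form a set with law $\PP^{H_N}$, while all its entries form a set with law $\PP^{H_{N+1}}$.

Now let $E$ run through sets whose normalised counting measures converge weakly to $\sigma$. The two discrete laws converge to the spherical ensembles of $N$ and $N+1$ points, because the weight $\prod\|\x_i-\x_j\|^2$ is continuous. By compactness, the laws of the tuples have a weak limit point. It couples the two spherical ensembles so that the first is contained in the second.

The conditional laws of these couplings define an increasing Markov chain of sets, whose $N$th state is the spherical ensemble of $N$ points. Let $\x_N$ be the point added at step $N$.

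By \cite[Proposition 2]{Manskova}, $\E[G_{s,N}]$ tends to (\ref{eq:sph}); the chordal distance used there gives the same limit as $\vartheta$. Lemma \ref{lem:var} and the Borel--Cantelli lemma give almost sure convergence along $N_j=j^2$ for all rational $s$. We conclude by Lemma \ref{lem:sub}.
\end{proof}

\begin{remark}
The multiplier has to depend on $e$. On the whole sphere, any $g$ with $gH_N\subset H_{N+1}$ is a linear form in $\zeta$ and therefore has a zero. So no change of phase makes the two spaces nested.
\end{remark}

Every distributional property of the spherical ensemble now holds for each initial segment of a single random sequence. Examples are its Riesz energies \cite{AZ} and its expected Wasserstein distance of optimal order from $\sigma$ \cite{BGM}.

\section{Harmonic ensemble}

The harmonic ensemble of degree $L$ \cite{BMO} is the determinantal process on $\Sph^d$ associated with the spherical polynomials of degree at most $L$. It has $N_L\sim2L^d/d!$ points. The computation in \cite[Section 5]{Manskova} shows that $\E[G_{s,N_L}]$ tends to
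\begin{equation}\label{eq:harm}
F(s)=F_0(s)-d\int_0^{(d!/2)^{1/d}s}J_{d/2}(y)^2\,\frac{\mathrm{d}y}{y}.
\end{equation}
The coupling in the next statement is due to \cite{Lyons,Goldman}.

\begin{prop}\label{prop:harm}
There is a random sequence on $\Sph^d$ whose first $N_L$ points form the harmonic ensemble of degree $L$ for every $L$. Almost surely, its pair correlation function is (\ref{eq:harm}).
\end{prop}

\begin{proof}
Repeat the proof of Proposition \ref{prop:sph} with $g_e\equiv1$, listing the points added at each step in any order. Apply Lemmas \ref{lem:var} and \ref{lem:sub} along $L=j^2$.
\end{proof}

\section{A lower bound for sequences}

We compare two initial segments through the block of points between them. This device was used for exponential sums by Clunie \cite{Clunie} and for quadrature errors by Owen \cite{Owen}. The block is estimated by the positivity of the heat kernel, as in \cite{BDS}. Put
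$$m(R)=\int_0^\infty F_0(s)\frac{2s}{R^2}e^{-s^2/R^2}\dd s=\frac{\pi^{d/2}R^d}{\omega_d}.$$

\begin{prop}\label{prop:lower}
If $F$ is the pair correlation function of a sequence on $\Sph^d$, then
$$V_F(R)\geq\frac{1}{16\,m(R)+8}\quad\text{for every } R>0.$$
The same holds if $\E[G_{s,N}]\to F(s)<\infty$ for all $s>0$ along a random sequence.
\end{prop}

\begin{proof}
Let $p_\tau(\x,\y)>0$ be the heat kernel of $\Sph^d$ with respect to $\sigma$, and let $p_\tau$ be its value on the diagonal. We use the following standard facts as $\tau\to0$. First, $p_\tau\sim\omega_d(4\pi\tau)^{-d/2}$. Second, $p_\tau(\x,\y)/p_\tau$ is at most $Ce^{-\vartheta^2/(5\tau)}$, and equals $e^{-\vartheta^2/(4\tau)}+o(1)$ uniformly for $\vartheta=O(\sqrt\tau)$.

For a finite set $I$ of indices put
$$Q_\tau(I)=\frac{1}{p_\tau}\sum_{i,j\in I}\big(p_\tau(\x_i,\x_j)-1\big).$$
The expansion in spherical harmonics shows that $p_\tau Q_\tau(I)$ is non-increasing in $\tau$. It also shows that $Q_\tau(I)=\|\sum_{i\in I}\Phi_\tau(\x_i)\|^2$ for a map $\Phi_\tau$ into a Hilbert space.

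Partition the sphere into the Voronoi cells of a maximal $\frac12N^{-1/d}$-separated set. Each cell has diameter at most $N^{-1/d}$ and lies within distance $sN^{-1/d}$ of at most $C(1+s)^d$ cells. Applying $2ab\leq a^2+b^2$ to the numbers of points in the cells, we get
$$1+G_{s,N}\leq C(1+s)^d(1+G_{1,N}).$$
Let $\tau_N=R^2N^{-2/d}/4$. Then $N/p_{\tau_N}\to m(R)$, and dominated convergence gives
$$\frac1NQ_{\tau_N}(\{1,\dots,N\})\to\int_0^\infty(1+F(s))\frac{2s}{R^2}e^{-s^2/R^2}\dd s-m(R)=V_F(R).$$

Fix $\theta>0$ and let $M=\lfloor\theta N\rfloor$. By monotonicity in $\tau$,
$$\frac1NQ_{\tau_N}(\{1,\dots,N+M\})\leq\frac{p_{\tau_{N+M}}}{Np_{\tau_N}}Q_{\tau_{N+M}}(\{1,\dots,N+M\})\to(1+\theta)^2V_F(R).$$
By positivity of the heat kernel,
$$\frac1NQ_{\tau_N}(\{N+1,\dots,N+M\})\geq\frac1N\Big(M-\frac{M^2}{p_{\tau_N}}\Big)\to\theta-\theta^2m(R).$$
The triangle inequality yields $(2+\theta)^2V_F(R)\geq\theta-\theta^2m(R)$. The choice $\theta=2/(4m(R)+1)$ gives the claim. For a random sequence, replace $Q_\tau$ by $\E[Q_\tau]$ throughout.
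\end{proof}

For the spherical ensemble, $m(R)=R^2/4$ and $V_F(R)=1/(m(R)+1)$. It is within a factor $16$ of the lower bound at every scale.

\begin{remark}
Consider the zeros of the elliptic polynomial $\sum_j\binom Nj^{1/2}a_jz^j$, with i.i.d.\ standard complex Gaussian $a_j$, projected to $\Sph^2$. By Hannay's formula \cite{Hannay,FH}, their normalised two-point function tends to $\frac12(v^2\coth v)''$, where $v=s^2/8$. This gives $F-F_0+1=\frac{\mathrm d}{\mathrm dv}\big(v^2(\coth v-1)\big)$, and hence
$$V_F(R)=\frac{64}{R^4}\int_0^\infty v^2(\coth v-1)e^{-8v/R^2}\dd v=O(R^{-4}).$$
By Proposition \ref{prop:lower}, no sequence has this pair correlation function. In particular, these zero sets cannot be coupled so as to increase with $N$.
\end{remark}

\section{Sequences from lattices}

Our remaining constructions are carried out in $\R^d$. We regard a point $(y,u)\in\R^d\times(0,\infty)$ as a point $y$ born at time $u$. For a random set $Y$ of such points, $Y_t$ denotes the points born up to time $t$.

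Let $\Omega\subset\R^d$ be the union of two closed balls of volume $1/2$ whose projections to the first coordinate axis are disjoint. Let $T\colon\Omega\to\Sph^d$ map them onto the two hemispheres by the radial diffeomorphisms that carry Lebesgue measure to $\sigma$.

\begin{lemma}\label{lem:transfer}
Suppose that
\begin{enumerate}
\item[(i)] $Y_t$ has intensity $t$ and two-point correlation function $t^2\big(1+h(t^{1/d}(y-y'))\big)$, where $h\in L^1(\R^d)$;
\item[(ii)] for every $p<\infty$, the number of points of $Y_t$ in a cube of volume $1/t$ is bounded in $L^p$, uniformly in the cube and in $t$.
\end{enumerate}
Then there is a sequence on $\Sph^d$ with pair correlation function
\begin{equation}\label{eq:transfer}
F(s)=F_0(s)+\int_\Omega\int_{|T'(y)z|\leq s}h(z)\dd z\dd y.
\end{equation}
\end{lemma}

\begin{proof}
We place independent copies $Y^\ell$, $\ell\in\mathbb Z$, in slowly shrinking strips. Let $\kappa(u)=\sqrt{\log(2+u)}$. Keep the point $(y,u)\in Y^\ell$ if $y\in\Omega$ and $\lfloor y_1\kappa(u)\rfloor=\ell$, and let $X_t$ consist of the kept points born up to time $t$. We list the kept points in order of birth, breaking ties arbitrarily, and apply $T$. We show that almost every such sequence has the required property.

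Fix $s$, let $t$ be large, and write $\kappa=\kappa(t)$. Let $X'_t$ be the union of the sets $Y^\ell_t\cap\Omega_\ell$, where $\Omega_\ell=\{y\in\Omega:\lfloor y_1\kappa\rfloor=\ell\}$. Clearly $X'_t$ satisfies (ii). So does $X_t$. Indeed, the points in a given cube that are born in $(2^{-j-1}t,2^{-j}t]$ come from a bounded number of copies. Their number $n_j$ has bounded moments and mean $O(2^{-j})$. By the Cauchy--Schwarz inequality, $\|n_j\|_p=O(2^{-j/(2p)})$, which is summable in $j$.

Call a point of $X_t\cup X'_t$ exceptional if it is born before $t/\kappa$, or if it lies within $\kappa^{-3/2}$ of $\partial\Omega$ or of a hyperplane $y_1\kappa\in\mathbb Z$. For $t/\kappa\leq u\leq t$ we have $\kappa-\kappa(u)=O(\kappa^{-1}\log\kappa)$, so $X_t$ and $X'_t$ differ only in exceptional points. By the moment bounds at times $t/\kappa$ and $t$, the number of exceptional points is $O(t\kappa^{-1/2})$ in every $L^p$.

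Call two points close if their images under $T$ are at distance at most $st^{-1/d}$. Let $n(y)$ be the number of points of $X_t\cup X'_t$ close to $y$. The sum of $n(y)^2$ over $y\in X_t\cup X_t'$ is $O(t)$ in every $L^p$. By the Cauchy--Schwarz inequality, the number of close pairs containing an exceptional point is $O(t\kappa^{-1/4})$ in every $L^p$.

Up to this error, the number of ordered close pairs in $X_t$ is $\sum_\ell P_\ell$, where $P_\ell$ counts those in $Y^\ell_t\cap\Omega_\ell$. These are $O(\kappa)$ independent variables with $\|P_\ell\|_p=O(t/\kappa)$. The Marcinkiewicz--Zygmund inequality gives
$$\Big\|\sum_\ell(P_\ell-\E[P_\ell])\Big\|_p=O(t\kappa^{-1/2}).$$
Substituting $y'=y+t^{-1/d}z$ in (i), we find that $t^{-1}\sum_\ell\E[P_\ell]$ tends to the continuous function (\ref{eq:transfer}). In the same way, $\|\#X_t-t\|_p=O(t\kappa^{-1/2})$.

Along $t_j=e^{\sqrt j}$ the relative fluctuations are $O(j^{-1/16})$ in every $L^p$. We take $p>16$ and apply the Borel--Cantelli lemma, and then Lemma \ref{lem:sub} with $N_j=\#X_{t_j}$.
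\end{proof}

The next lemma uses algebraic lattices, a classical source of well-distributed sets \cite{Skriganov}. For the hyperuniformity of their cut-and-project sets, see \cite{BH}. Here we average over such lattices to obtain smooth correlations.

\begin{lemma}\label{lem:Z}
There is a stationary point process $Z$ on $\R^d\times\R$ of intensity $1$ with the following properties.
\begin{enumerate}
\item[(a)] Every cylinder $B(y,r)\times[u,u+r^{-d}]$ contains at most $C_d$ points of $Z$.
\item[(b)] The two-point correlation function at separation $(x,u)$ is $1+\eta(|u|^{1/d}x)$, where $\eta$ is a radial Schwartz function and $\hat\eta$ is flat at the origin.
\item[(c)] The function $b(\tau)=\hat\eta(k)/\tau$, where $|k|=\tau^{-1/d}$, satisfies $\int_0^\infty b(\tau)\dd\tau=-1/2$.
\end{enumerate}
\end{lemma}

Note that $b$ is bounded and rapidly decreasing, and that
\begin{equation}\label{eq:subst}
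\hat\eta(w^{-1/d}k)\,\frac{\mathrm dw}{w}=b(\tau)\dd\tau\qquad\text{for } w=|k|^d\tau.
\end{equation}

\begin{proof}
Let $\mathcal K$ be the set of lattices in $\R^d\times\R$ of covolume $1$ such that $|x|^d|u|\geq c_0$ for all non-zero vectors $(x,u)$ of the lattice and of its dual. For small $c_0>0$ this set is non-empty. It contains the rescaled ring of integers of a totally real field of degree $d+1$, because norms of non-zero elements of a fractional ideal are bounded below. By Mahler's criterion, $\mathcal K$ is compact. It is invariant under the amenable group of maps $(x,u)\mapsto(\lambda Ox,\lambda^{-d}u)$, where $\lambda>0$ and $O$ is orthogonal. Hence it carries an invariant probability measure.

Choose $\Lambda$ from this measure, translate it uniformly, and apply $(x,u)\mapsto(x,u/p)$. This gives a process $Z^{(p)}$ of intensity $p$. Let $p$ be random, with a smooth density supported in $(1/4,3/4)$. Let $Z$ be the union of conditionally independent processes $Z^{(p)}$ and $Z^{(1-p)}$. Property (a) follows from $|x|^d|u|\geq c_0$.

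By invariance, the mean counting measure of $\Lambda\setminus\{0\}$ has the form $|x|^{-d}\mathrm dx\otimes a(\mathrm d\gamma)$ in the coordinates $x$ and $\gamma=|x|^du$. The measure $a$ is even and vanishes near $0$. By the cylinder bound, $a([0,\gamma])=O(\gamma)$. Averaging over $p$ is a multiplicative convolution in $\gamma$ with a smooth compactly supported weight. So the two-point correlation function of $Z$ is $A(|x|^du)$, where $A$ is an even symbol that is constant near $0$. Put $\eta(x)=A(|x|^d)-1$. This is a symbol on $\R^d$.

By Poisson summation, the Fourier transform of the covariance measure $\delta_0+\eta(|u|^{1/d}x)$ is a weighted mean counting measure of the non-zero vectors of the two dual lattices, scaled by $2\pi$. The same reasoning shows that it equals $B(|k|^d\omega)$, where $B$ is an even symbol that vanishes near $0$.

Let $\beta$ be the inverse Fourier transform of $B$. We invert the transform in $\omega$ only, on the region $u>0$, and set $u=1$. This gives
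$$\hat\eta(k)=|k|^{-d}\beta(|k|^{-d})$$
as distributions on all of $\R^d$. Since $\beta$ and its derivatives decay rapidly, $\hat\eta$ is smooth and flat at the origin. Since $\eta$ is a symbol, $\hat\eta$ and its derivatives also decay rapidly at infinity. This proves (b).

Finally, we compute the Fourier transform of $\eta(|u|^{1/d}x)$ directly, by restricting to $\varepsilon<|u|<1/\varepsilon$ and using (\ref{eq:subst}) and bounded convergence. We obtain $B(c)=1+2\int_0^\infty b(\tau)\cos(c\tau)\dd\tau$. As $B(0)=0$, this proves (c).
\end{proof}

\begin{prop}\label{prop:sharp}
For every $d\geq1$ there is a sequence on $\Sph^d$ with a pair correlation function $F$ such that $V_F(R)=O(R^{-d})$ as $R\to\infty$.
\end{prop}

\begin{proof}
The part of $Z$ with $u>0$ satisfies the assumptions of Lemma \ref{lem:transfer} with
$$h(x)=2\int_0^1(1-w)\eta(w^{1/d}x)\dd w.$$
Indeed, $\eta$ is radial with integral zero, so $\int_0^\infty\eta(w^{1/d}x)\dd w=0$ for $x\neq0$, and thus $h(x)=O(|x|^{-2d})$. By (\ref{eq:subst}) and (c),
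$$|1+\hat h(k)|=2\left|\int_0^\infty\big((1-|k|^d\tau)_+-1\big)b(\tau)\dd\tau\right|\leq C|k|^d.$$
By (\ref{eq:transfer}), $V_F(R)=1+\int_\Omega\int e^{-|T'(y)z|^2/R^2}h(z)\dd z\dd y$. This is an average of $1+\hat h$ against centred Gaussian probability measures with covariance $O(R^{-2})$, so it is $O(R^{-d})$.
\end{proof}

\section{Jittered sampling}

Jittered sampling chooses one uniform point from each cell of an equal-area partition, independently. For cells of diameter $O(N^{-1/d})$, the law (\ref{eq:jit}) is \cite[Proposition 6]{Manskova}.

The jittered samples from fixed partitions into $N\geq2$ and $N+1$ cells can never be nested. If they were, no cell of the second partition could meet two cells of the first in positive measure, and so $N$ would divide $N+1$. For the pair correlation law the answer depends on the dimension.

\begin{prop}\label{prop:jit}
There is a sequence on $\Sph^d$ with a pair correlation function $F$ such that $F(s)=F_0(s)-1$ for all sufficiently large $s$ if and only if $d\geq2$.
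\end{prop}

\begin{proof}
For such $F$, (\ref{eq:V}) gives $V_F(R)=O(R^{-2})$. For $d=1$ this contradicts Proposition \ref{prop:lower}.

Let $d\geq2$. By Lemma \ref{lem:transfer}, it suffices to construct $Y$ for which $h$ has compact support and $\int h=-1$. We replace each point of $Z$ by a random pair, and correlate distant pairs so as to cancel the tail of $h$.

\smallskip
\textit{Step 1: the model.} Fix an integer $n>d$. Let $\mu^+$ and $\mu^-$ be the probability densities on $\R^d$ with Fourier transforms $(1+|k|^2)^{-n}$ and $(1+|k|^2)^{-n-1}$. These Bessel kernels are bounded, radial, and smooth away from $0$, and they decay exponentially with all derivatives. Put $\mu=\frac12(\mu^++\mu^-)$ and $\psi=\frac12(\mu^+-\mu^-)$. Then
\begin{equation}\label{eq:psi}
\hat\psi(k)=\tfrac12|k|^2(1+|k|^2)^{-n-1}.
\end{equation}

Let $(y_i,u_i)$ be the points of $Z$ with $u_i>0$. We attach to them random signs $\varepsilon_i$ with $\E[\varepsilon_i\mid Z]=0$ and $\E[\varepsilon_i\varepsilon_j\mid Z]=c_{ij}$ for $i\neq j$. If $v=u_j/u_i\in[1/4,1/2]$, we take
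\begin{equation}\label{eq:c}
c_{ij}=c_{ji}=\frac{\phi^{(v)}(x)}{1+\eta((1-v)^{1/d}x)},\qquad x=u_i^{1/d}(y_i-y_j),
\end{equation}
read as $0$ where the numerator vanishes. All other $c_{ij}$ are $0$. The radial functions $\phi^{(v)}$ and the signs are constructed in Step 3.

Given $Z$ and the signs, choose independent pairs $(\xi_i,\xi_i')$ whose two entries both have density $\mu^{\varepsilon_i}$. In \textit{model A} we take $\xi_i'=-\xi_i$, and in \textit{model B} the two entries are independent. Let $Y$ consist of the points $y_i+u_i^{-1/d}\xi_i$ and $y_i+u_i^{-1/d}\xi'_i$, both born at time $2u_i$.

Then $Y_t$ has intensity $t$. Given $Z$ and the signs, the number of its points in a cube of volume $1/t$ is a sum of independent variables with values in $\{0,1,2\}$. By (a), the indices with $u/2<u_i\leq u$ contribute $O(u/t)$ to its mean. So the conditional mean is bounded, and (ii) holds.

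Let $\nu$ be the density of $\xi_i-\xi_i'$, averaged over the sign. We sort pairs of points by the larger parameter $u=u_i$, and write the smaller one as $vu=(1-w)u$. Since $\mu^\pm=\mu\pm\psi$, we find that (i) holds with
\begin{equation}\label{eq:h}
h(x)=\int_0^{1/2}q_u(x)\dd u,\qquad q=2\nu+W+8\int_{1/4}^{1/2}\psi*\psi_v*\phi^{(v)}\dd v,
\end{equation}
provided that $q$ is integrable. Here
$$W=8\int_0^1\mu*\mu_{1-w}*\eta(w^{1/d}\,\cdot\,)\dd w.$$
The three terms of $q$ come from the two points of one pair, from the correlations of $Z$, and from the correlations of the signs.

\smallskip
\textit{Step 2: decay of $W$.} Restricting to $w>\varepsilon$ and passing to the limit, we get
$$\hat W(k)=8\hat\mu(k)\int_0^1\hat\mu((1-w)^{-1/d}k)\,\hat\eta(w^{-1/d}k)\,\frac{\mathrm dw}{w}.$$
We have $|\partial_k^\alpha\hat\mu(\lambda k)|\leq C_\alpha|k|^{-|\alpha|}$ uniformly in $\lambda>0$. Hence $\hat W$ is smooth away from $0$ and decays rapidly with all derivatives. Put $D=W+4\mu*\mu$. By (c),
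$$\hat D(k)=8\hat\mu(k)\int_0^\infty\Big[\mathbf 1_{w<1}\,\hat\mu((1-w)^{-1/d}k)-\hat\mu(k)\Big]\hat\eta(w^{-1/d}k)\,\frac{\mathrm dw}{w}.$$
We split the integral smoothly into parts supported on $w\geq1/4$ and on $w\leq1/2$. The first part is smooth and flat at $k=0$, since $\hat\eta$ is. In the second part, the bracket is $|k|^2w$ times a smooth function of $(|k|^2,w)$. By (\ref{eq:subst}), near the origin
$$\hat D(k)=|k|^{d+2}\,\Psi(|k|^2,|k|^d)+\text{a flat function},$$
with $\Psi$ smooth. For $d=2$ it follows that $W$ is a Schwartz function. In general, $|\partial^\alpha\hat D(k)|\leq C_\alpha|k|^{d+2-|\alpha|}$ near $0$, and a dyadic decomposition in $k$ gives
$$|\partial^\alpha W(x)|\leq C_\alpha|x|^{-2d-2-|\alpha|}\qquad(|x|\geq1).$$
These constants depend on $n$. However, the bracket is always at most $2$ in absolute value, and at most $Cn|k|^2w$ for $w\leq1/2$. So, with $C$ independent of $n$,
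\begin{equation}\label{eq:D}
|\hat D(k)|\leq C\min(1,n|k|^{d+2}).
\end{equation}
In particular, all moments of $D$ of order at most $d$ vanish.

\smallskip
\textit{Step 3: choice of the signs.} The operator
$$f\mapsto\int_r^\infty a^{1-d}\int_a^\infty f(z)z^{d-1}\dd z\dd a$$
inverts the Laplacian on radial functions of sufficient decay. Applying it twice, we get a radial function $g$ on $|x|\geq1$ with
$$\Delta^2g=2\nu+W,\qquad|\partial^\alpha g(x)|\leq C_\alpha|x|^{2-2d-|\alpha|}.$$
For $d=2$, the function $g$ and its derivatives decay rapidly. Thus, for every $d\geq2$, they are all $O(|x|^{-d-1})$.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For large $\rho$ put $\tilde g(x)=\chi(|x|/\rho)g(x)$ and
$$\phi^{(v)}=-2v^{2/d}(1-\Delta)^{n+1}(1-v^{-2/d}\Delta)^{n+1}\tilde g.$$
Then $|\phi^{(v)}(x)|\leq C|x|^{-d-1}\mathbf 1_{|x|\geq\rho}$ with $C$ independent of $\rho$, and the denominator in (\ref{eq:c}) is at least $1/2$ for $|x|\geq\rho$. By (a), $\sum_{j\neq i}|c_{ij}|\leq C/\rho\leq1/2$ for every $i$, once $\rho$ is large.

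The matrix with diagonal entries $1$ and off-diagonal entries $\sin(\pi c_{ij}/2)$ is therefore diagonally dominant. It is the covariance matrix of a centred Gaussian family, and we let $\varepsilon_i$ be the signs of this family. By the arcsine law for Gaussian signs, their correlations are exactly $c_{ij}$.

By (\ref{eq:psi}), $\psi*\psi_v*\phi^{(v)}=-\frac12\Delta^2\tilde g$. Hence
$$q=2\nu+W-\Delta^2\tilde g=2\nu-4\mu*\mu+D-\Delta^2\tilde g.$$
This function is bounded and radial, vanishes for $|x|\geq2\rho$, and has integral $-2$. By (\ref{eq:h}), $h$ is integrable, $\int h=-1$, and
$$h(x)=\frac{d}{\omega_{d-1}}\cdot\frac{I}{|x|^{2d}}\quad\text{for }|x|\geq4\rho,\qquad\text{where } I=\int q(x)|x|^d\dd x.$$

\smallskip
\textit{Step 4: the constant $I$.} For $d=2$ we use model A. The second moments of $D$ and $\Delta^2\tilde g$ vanish. Those of $2\nu$ and $4\mu*\mu$ both equal $8\int\mu(x)|x|^2\dd x$. So $I=0$, and $h$ has compact support.

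Let $d\geq3$. The term $\Delta^2\tilde g$ contributes at most $C_n\rho^{-2}$ to $|I|$. For even $d$, the term $D$ contributes nothing. For odd $d$, let $\Pi$ be the Taylor polynomial of the cosine of degree $d-1$. The difference $\cos-\Pi$ has constant sign, so by homogeneity
$$|x|^d=\gamma_d\int\big(\cos(k\cdot x)-\Pi(k\cdot x)\big)|k|^{-2d}\dd k$$
for a constant $\gamma_d$. By Fubini's theorem and (\ref{eq:D}),
$$\int D(x)|x|^d\dd x=\gamma_d\int\hat D(k)|k|^{-2d}\dd k=O(n).$$

As $n\to\infty$, a vector with density $\mu^\pm$, divided by $\sqrt{2n}$, converges with all moments to a standard Gaussian vector $\mathcal N$. Hence
$$\frac{\int(2\nu-4\mu*\mu)(x)|x|^d\dd x}{(2n)^{d/2}\,\E|\mathcal N|^d}\to
\begin{cases}2\cdot2^d-4\cdot2^{d/2}>0&\text{in model A},\\ 2\cdot2^{d/2}-4\cdot2^{d/2}<0&\text{in model B}.\end{cases}$$
Since $n=o(n^{d/2})$, taking first $n$ and then $\rho$ large gives $I>0$ in model A and $I<0$ in model B. Both models have the same intensity, so a random choice between them produces the corresponding convex combination of the two functions $h$. We choose the probabilities so that the tails cancel. The resulting $h$ has compact support and integral $-1$.
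\end{proof}

Thus the pair correlation functions of the spherical and harmonic ensembles belong to infinite sequences, and the large-scale law of jittered sampling does so precisely for $d\geq2$. We do not know whether, for $d\geq 2$, a sequence can match a jittered sampling scheme at all distances, for example the zonal partition of $\Sph^2$ studied in \cite{Manskova}.

\begin{thebibliography}{99}

\bibitem{AZ} K. Alishahi and M. Zamani, The spherical ensemble and uniform distribution of points on the sphere, \textit{Electron. J. Probab.} 20 (2015), no. 23.

\bibitem{BMO} C. Beltr\'an, J. Marzo, and J. Ortega-Cerd\`a, Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres, \textit{J. Complexity} 37 (2016), 76--109.

\bibitem{BDS} D. Bilyk, F. Dai, and S. Steinerberger, General and refined Montgomery lemmata, \textit{Math. Ann.} 373 (2019), 1283--1297.

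\bibitem{BH} M. Bj\"orklund and T. Hartnick, Hyperuniformity and non-hyperuniformity of quasicrystals, \textit{Math. Ann.} 389 (2024), 365--426.

\bibitem{BGM} B. Borda, P. Grabner, and R. W. Matzke, Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus, arXiv:2308.06216.

\bibitem{BGKZ} J. S. Brauchart, P. J. Grabner, W. Kusner, and J. Ziefle, Hyperuniform point sets on the sphere: probabilistic aspects, \textit{Monatsh. Math.} 192 (2020), 763--781.

\bibitem{Clunie} J. Clunie, On a problem of Erd\H{o}s, \textit{J. London Math. Soc.} 42 (1967), 133--136.

\bibitem{FM} T. Feder and M. Mihail, Balanced matroids, \textit{Proc. 24th ACM Symposium on Theory of Computing} (1992), 26--38.

\bibitem{FH} P. J. Forrester and G. Honner, Exact statistical properties of the zeros of complex random polynomials, \textit{J. Phys. A} 32 (1999), 2961--2981.

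\bibitem{Goldman} A. Goldman, The Palm measure and the Voronoi tessellation for the Ginibre process, \textit{Ann. Appl. Probab.} 20 (2010), 90--128.

\bibitem{Hannay} J. H. Hannay, Chaotic analytic zero points: exact statistics for those of a random spin state, \textit{J. Phys. A} 29 (1996), L101--L105.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, \textit{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.

\bibitem{Krishnapur} M. Krishnapur, From random matrices to random analytic functions, \textit{Ann. Probab.} 37 (2009), 314--346.

\bibitem{KLS} T. Kuna, J. L. Lebowitz, and E. R. Speer, Realizability of point processes, \textit{J. Stat. Phys.} 129 (2007), 417--439.

\bibitem{Lyons} R. Lyons, Determinantal probability measures, \textit{Publ. Math. Inst. Hautes \'Etudes Sci.} 98 (2003), 167--212.

\bibitem{Manskova} M. Manskova, On the pair correlation statistics for determinantal point processes on the sphere, arXiv:2508.17952.

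\bibitem{Marklof} J. Marklof, Pair correlation and equidistribution on manifolds, \textit{Monatsh. Math.} 191 (2020), 279--294.

\bibitem{Owen} A. B. Owen, A constraint on extensible quadrature rules, \textit{Numer. Math.} 132 (2016), 511--518.

\bibitem{Roth} K. F. Roth, On irregularities of distribution, \textit{Mathematika} 1 (1954), 73--79.

\bibitem{Skriganov} M. M. Skriganov, Constructions of uniform distributions in terms of geometry of numbers, \textit{Algebra i Analiz} 6 (1994), no. 3, 200--230.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \textit{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{TS} S. Torquato and F. H. Stillinger, Local density fluctuations, hyperuniformity, and order metrics, \textit{Phys. Rev. E} 68 (2003), 041113.

\end{thebibliography}

\end{document}
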